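# SliceCover: Private Heavy-Node Classification with the Optimal Leading Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-node classification asks which nodes of a public tree have counts above a threshold $\tau$. Under $(\varepsilon,\delta)$-differential privacy (DP), the recent BetweenCut algorithm achieves additive margin $O(\varepsilon^{-1}\log(1/\delta)(\log(1/\delta)+\log\log h))$ on trees of height $h$. We introduce SliceCover and prove a matching lower bound. Together they show that the optimal margin is
$$(1+o(1))\,\min\Big\{\tau,\ \frac{\ln(1/\delta)}{\varepsilon}\Big(1+\frac{\sigma(h)}{2}\Big)\Big\},$$
where $\sigma(h)\le\log^*h$ is a continuous iterated logarithm in base $1/\delta$. The margin holds at all nodes with probability one, for every database size. The formula applies to every tree without single-child nodes, for fixed $\varepsilon\le 1$ and $\delta\to0$, provided $\log^*h=o(\log(1/\delta)/\log\log(1/\delta))$. For $h\le1/\delta$, and also under pure DP, a one-pass algorithm is optimal up to an additive term depending only on $\varepsilon$.

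## 1 Introduction

Pruning a decision tree, discovering frequent prefixes and refining a spatial partition all require deciding which nodes of a hierarchy contain many records. We consider this task on a public tree of height $h$ under record-level $(\varepsilon,\delta)$-DP. Every node whose count differs from the threshold $\tau$ by more than a margin $E$ must be labeled correctly, and the goal is to minimize $E$.

The difficulty is that one record changes up to $h$ counts. Lumberjack [12] searches over levels and obtains margin $O_{\varepsilon,\delta}(\sqrt{\log h\log\log h})$. BetweenCut, due to Bao, Cormode, Xiao and Yu [1], improves this to $O_{\varepsilon,\delta}(\log\log h)$, with a bound that is quadratic in $\log(1/\delta)$. Its authors note that their constants are large. They leave open the optimal dependence on the height and a tighter dependence on the privacy parameters.

A single count already needs a margin of about $\ln(1/\delta)/\varepsilon$. This raises a question: *by what factor does a hierarchy increase that cost?*

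We show that the factor is $1+\sigma(h)/2$, up to lower-order terms. Here $\Lambda:=\ln(1/\delta)$ and
$$\sigma(x):=\begin{cases}\ln x/\Lambda,&1\le x\le1/\delta,\\ 1+\sigma(\ln x/\Lambda),&x>1/\delta.\end{cases}\tag{1}$$
The factor tends to $1$ when $h=\delta^{-o(1)}$. It is $3/2$ at $h=1/\delta$, and it reaches $2$ only at $h=(1/\delta)^{1/\delta}$.

An optimal leading constant leaves no room for splitting the privacy budget evenly between stages, or for the usual factor of two in the exponential mechanism. SliceCover spends almost its whole budget on one round of sampling. The sampling weight is a product of factors, and an added record can increase only one of them. Each factor grows at the full privacy rate only while it is tiny, so the normalizing constant barely moves. A sequence of cheap preliminary rounds removes the dependence on the database size.

## 2 Problem Formulation

### 2.1 Heavy Node Classification

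**Tree and input.** Let $T$ be a finite public rooted tree with nodes $V$ and leaves $X$. Its height $h$ is the largest number of nodes on a root-to-leaf path, and the root has depth $0$. The sets $\mathrm{Anc}(u)$ and $\mathrm{Desc}(u)$ both include $u$, and $\mathrm{Anc}(Y):=\bigcup_{y\in Y}\mathrm{Anc}(y)$. A *subtree* is a set $\mathrm{Desc}(u)$, and $\mathrm{lca}$ denotes the lowest common ancestor.

A database $D$ is a multiset of $n$ leaves. We write $D|_u$ for its records in $\mathrm{Desc}(u)$ and $c_u(D)$ for their number. A node with one child has the same count as that child, so merging the two does not change the problem. We therefore assume that every internal node of $T$ has at least two children.

**Definition 2.1 (Classification guarantee [1]).** An algorithm has the $(E,\beta)$ guarantee at threshold $\tau\ge0$ if, on every $D$, it returns an ancestor-closed set $\widehat H$ that with probability at least $1-\beta$ satisfies
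$$\{u:c_u(D)\ge\tau+E\}\subseteq\widehat H\subseteq\{u:c_u(D)\ge\tau-E\}.$$

**Notation.** Unless stated otherwise, $0<\varepsilon\le1$ and $0<\delta<1/10$. We write $[N]:=\{0,\dots,N-1\}$, $x_+:=\max\{x,0\}$ and $\sigma:=\sigma(h)$. Constants in an unsubscripted $O(\cdot)$ are absolute.

The function in (1) is continuous and increasing. Induction over its pieces gives $\sigma(x)\le\log^*x$ and $x\Lambda\sigma'(x)\le1$. Hence
$$\Lambda\sigma(cx)\le\Lambda\sigma(x)+\ln c\qquad(c,x\ge1).\tag{2}$$

### 2.2 Differential Privacy

Two databases are neighbors if one is obtained from the other by adding a record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$.

We use two standard facts [8]. Under adaptive composition, both privacy parameters add. If $D$ and $D'$ differ by at most $t$ insertions or deletions, group privacy gives
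$$\Pr[\mathcal A(D)\in S]\le e^{\varepsilon t}\big(\Pr[\mathcal A(D')\in S]+\delta/\varepsilon\big).\tag{3}$$

## 3 Earlier Work on Heavy Nodes

**Testing nodes.** Ghazi et al. [9] and Biswas et al. [3] use sparse-vector tests and obtain margins logarithmic in $h$. Lumberjack [12] reduces the number of tests per record, and BetweenCut [1] avoids paying for most of the remaining ones. Ghazi et al. also discuss a reduction to threshold release, whose error grows with $n$. We borrow from [9] the idea of processing geometrically decreasing thresholds on the subtrees that remain Light. For a single level, Desfontaines et al. [6] found the optimal rule for releasing only nonempty bins.

**Sampling a labeling.** Under pure DP, Lebeda and Wu [13] apply the exponential mechanism [11] to ancestor-closed sets. Their TreeEM algorithm has margin $\frac2\varepsilon\ln(|V|/\beta)$, which has the optimal order on complete trees. Like their loss, our weight pairs an increasing term with a decreasing one. Charging newly appearing candidates to $\delta$, as we do, goes back to the choosing mechanism [2].

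**Interior points.** The interior point problem asks for a value between the minimum and maximum of a multiset over $[N]$. Bun et al. [4] proved an $\Omega(\log^*N)$ lower bound, and we adapt their random-prefix construction.

Kaplan et al. [10] introduced the recursion that sets aside the deepest records on a tree path and replaces each other record by the depth at which it leaves the path. Cohen et al. [5] refined it to use $O(\varepsilon^{-1}\log^*N\cdot\log^2(\log^*N/\delta))$ records. Yan [14] used their algorithm to select a depth in a tree. Our weights follow this recursion. The new ingredients are a monotone form of it, a two-speed ramp, and a way to handle all branches at once with only a $1+o(1)$ loss.

## 4 Our Algorithm

### 4.1 Building Blocks

The lemmas in this section are proved in Appendix A.

**Covers.** Inside our algorithms, a record may sit at any node, with counts and neighbors defined as before. For an integer $G\ge1$, a *$G$-cover* of $D$ is an ancestor-closed set $H$ with
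$$\{u:c_u(D)\ge G\}\subseteq H\subseteq\{u:c_u(D)\ge1\}.$$

**Lemma 4.1 (Removing the threshold).** An $(\varepsilon,\delta)$-DP algorithm that always returns a $G$-cover yields, for every $\tau\ge0$, an $(\varepsilon,\delta)$-DP classifier with $\beta=0$ and margin $\min\{\tau,(G-1)/2\}$.

**A sequence of trees.** Put $N_0:=h$ and $N_{i+1}:=\lceil\log_2N_i\rceil+1$. Let $L$ be the least index with $N_L\le1/\delta$, and define
$$s:=L+3,\qquad A:=(L+2)\Lambda+\ln N_L.$$

Let $T_0$ be any tree of height at most $h$. For $0\le i\le L$, let $T_{i+1}$ be the complete binary tree of height $N_{i+1}$, with leaves numbered $0,1,\dots$ from left to right. Every depth in $T_i$ is then a leaf of $T_{i+1}$.

Each node of $T_{i+1}$ is an interval of integers. Its *landmarks* are its two endpoints and, if it is internal, the right endpoint of its left child.

**Slices.** For a database $D$ on $T_i$, with $i\le L$, let $r_v(D)$ be $c_v(D)$ minus the largest count of a child of $v$. At a leaf, $r_v(D):=c_v(D)$.

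A *slice* is a pair $(v,j)$ with $j$ an integer and $0\le j\le r_v(D)$. Its *size* is $c_v(D)-j$. Its *residue* $I(D,v,j)$ is the database on $T_{i+1}$ consisting of

- $j$ copies of $\mathrm{depth}(v)$, and
- the value $\mathrm{depth}(\mathrm{lca}(z,v))$ for each record $z$ of $D$ outside $\mathrm{Desc}(v)$.

The size of a slice and the number of records in its residue add up to $|D|$.

**Lemma 4.2 (One record, one change).** Let $D'=D\uplus\{z\}$.

1. Every slice of $D$ is a slice of $D'$. Its size does not decrease, and its residue loses no record.
2. For every slice $(v,j')$ of $D'$ there is a slice $(v,j)$ of $D$ that either has the same size and one record fewer in its residue, or has the same residue and size smaller by one.

**A two-speed ramp.** Given $\lambda,\eta\in(0,1]$ and $\theta\in(0,1)$, set
$$k_1:=1+\Big\lceil\frac\Lambda\lambda\Big\rceil,\quad k_2:=\Big\lceil\frac{\ln(1/\theta)}{\eta\lambda}\Big\rceil,\quad k:=k_1+k_2,\quad k_*:=k_2+\Big\lceil\frac{\ln N_L}\lambda\Big\rceil.$$
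For integers $x$, let $g(x):=0$ if $x\le0$, and otherwise let
$$g(x):=\exp\big(-\lambda(k_1-x)_+-\eta\lambda\min\{k_2,(k-x)_+\}\big).$$

The ramp starts at $g(1)\le\theta\delta$ and grows at rate $\lambda$ up to $g(k_1)\le\theta$. It then grows at rate $\eta\lambda$ up to $g(k)=1$, where it stays. Thus $g(k-k_*)\le1/N_L$, and for every integer $x$,
$$g(x+1)\le\rho\,g(x)+\xi\quad\text{for both }(\rho,\xi)\in\{(e^\lambda,\theta\delta),\ (e^{\eta\lambda},\theta)\}.\tag{4}$$

**Node weights.** On $T_{L+1}$, define $\omega_{L+1}(D,u):=g(c_u(D)+k-k_*)$. For $i\le L$ and $u\in T_i$, define
$$\omega_i(D,u):=\max\ g\big(c_v(D)-j\big)\cdot\omega_{i+1}\big(I(D,v,j),u'\big).\tag{5}$$
The maximum is over slices $(v,j)$ with $v\in\mathrm{Desc}(u)$ and nodes $u'\in T_{i+1}$ that have $\mathrm{depth}(u)$ as a landmark.

The analysis also uses an *envelope* $\bar\omega_i$. Set $\bar\omega_{L+1}(D,u):=1$ if $c_u(D)\ge1$, and $1/N_L$ otherwise. For $i\le L$, define $\bar\omega_i$ by recursion (5) with $g(x)$ replaced by $\mathbf 1\{x\ge1\}$.

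**Lemma 4.3 (Properties of the weights).** For $0\le i\le L+1$, the following hold.

1. We have $0\le\omega_i\le\bar\omega_i\le1$, and neither function decreases when a record is added. If $c_u(D)=0$, then $\omega_0(D,u)=0$.
2. If $D'=D\uplus\{z\}$, then $\omega_i(D',u)\le\rho\,\omega_i(D,u)+\xi\,\bar\omega_i(D',u)$ for both pairs in (4).
3. If $B\ge\max\{|D|,N_{L+1}\}$, then $\sum_u\bar\omega_i(D,u)\le(6B^2)^{L+2-i}$.
4. If $|D|\ge(L+1-i)k+k_*$, then some $u\in\mathrm{Desc}(\mathrm{lca}(D))$ has $c_u(D)\ge1$ and $\omega_i(D,u)=1$.

### 4.2 The SliceCover Algorithm

Algorithm 1 computes a $G$-cover of a database with at most $mG$ records. Its factor $\Omega$ rules out empty nodes, and its factor $U$ rules out omitting a node of count at least $G$.

> **Algorithm 1: Refine$(T_0,D;G,m,\lambda,\eta)$**
>
> 1. Set $B:=mG$, $K:=(7B^2)^{2m(L+2)}$ and $\theta:=\eta\lambda/K$. If $|D|>B$, return $\varnothing$.
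> 2. For each set $Y$ of at most $2m$ nodes of $T_0$, compute
> $$\Omega_D(Y):=\max_{(v_y)}\prod_{y\in Y}\omega_0(D|_{v_y},y),\qquad U_D(Y):=\min_{u\notin\mathrm{Anc}(Y)}g\big(G-c_u(D)\big).$$
> The maximum is over families $(v_y)_{y\in Y}$ of nodes with pairwise disjoint subtrees. Empty products and minima equal $1$, and an empty maximum equals $0$.
> 3. Sample $Y$ with probability proportional to $W_D(Y):=\Omega_D(Y)\,U_D(Y)$, and return $\mathrm{Anc}(Y)$.

Algorithm 2 removes the size restriction. It starts from a very coarse cover and repeatedly halves the cover parameter, refining each uncovered subtree separately.

> **Algorithm 2: SliceCover$(T,D;G,m)$**
>
> 1. Set $(G_0,m_0,\lambda_0,\eta_0):=\big(G,\ m,\ \varepsilon/(1+8/m),\ 1/m\big)$.
> 2. For $j\ge1$, set $G_j:=2^{j-1}mG$, $m_j:=2$, $\eta_j:=1$ and $\lambda_j:=\big(A+12s^2\ln(2G_j)\big)/G_j$. Let $J\ge0$ be least with $G_{J+1}\ge2h/\delta$.
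> 3. Mark each node $u$ independently with probability $\min\{1,c_u(D)/G_{J+1}\}$. Let $H$ be the set of ancestors of marked nodes.
> 4. For $j=J,\dots,0$: on each maximal subtree $\mathrm{Desc}(v)$ disjoint from $H$, independently run Refine$(\mathrm{Desc}(v),D|_v;G_j,m_j,\lambda_j,\eta_j)$. Then add all the outputs to $H$.
> 5. Return $H$.

### 4.3 A One-Pass Alternative

At moderate heights, and under pure DP, a simpler rule suffices.

> **Algorithm 3: OddsCut$(T,w)$**, for node weights $w_u\ge0$
>
> 1. Visit the nodes bottom-up, and set $Z_u:=w_u+\prod_{v\text{ child of }u}Z_v$.
> 2. If a child of $u$ is Heavy, label $u$ Heavy. Otherwise label $u$ Heavy with probability $w_u/Z_u$, using a fresh coin.

The recursion for $Z_u$ is the antichain partition function of [13], which is used there with different weights for top-down sampling. On a path, our stopping rule is AboveThreshold with Gumbel noise, as studied by Durfee [7].

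## 5 Privacy and Utility

The upper bounds are proved in Appendix B, and the lower bound and its consequences in Appendix C.

### 5.1 Privacy Analysis

The two inequalities in (4) have separate roles. The first controls the weight of an output event. The second controls the total weight and shows that normalization costs only $2\eta\lambda$.

**Lemma 5.1 (One refinement).** Let $G\ge1$ and $m\ge2$ be integers, and let $\lambda,\eta\in(0,1]$ satisfy
$$\lambda G\ge A+\frac{6ms^2}{\eta}\ln\frac{mG}{\eta}.\tag{6}$$
On databases of size at most $mG$, Algorithm 1 always returns a $G$-cover and is $\big((1+2\eta)\lambda,\ \eta\lambda\delta\big)$-DP.

**Theorem 5.2 (Privacy with explicit parameters).** Let $G\ge1$ and $m\ge2$ be integers with
$$\varepsilon G\ge\Big(1+\frac8m\Big)\big(A+6m^2s^2\ln(m^2G)\big).\tag{7}$$
Then Algorithm 2 is $(\varepsilon,\delta)$-DP and always returns a $G$-cover.

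### 5.2 Utility Analysis

Define
$$E_0:=\frac{\Lambda}{\varepsilon}\Big(1+\frac\sigma2\Big),\qquad\zeta:=\frac{(1+\sigma)\ln(\Lambda/\varepsilon)}{\Lambda}.$$

**Theorem 5.3 (Utility of SliceCover).** For every tree, every $\tau\ge0$ and every integer $m\ge2$, there is an $(\varepsilon,\delta)$-DP classifier with $\beta=0$ and margin
$$E\le\Big(1+\frac8m\Big)E_0+O\Big(\frac{m^2(1+\sigma)^2}{\varepsilon}\ln\frac{m(1+\sigma)\Lambda}{\varepsilon}\Big).$$

**Theorem 5.4 (Utility of OddsCut).** For every tree, $\tau\ge0$ and $\varepsilon>0$, Algorithm 3 yields:

1. an $(\varepsilon,\delta)$-DP classifier with $\beta=0$ and margin at most $1+\frac12\big\lceil\frac1\varepsilon\ln\frac{8h}{\delta^2}\big\rceil$, using $O(nh)$ arithmetic operations;
2. for every $\beta\in(0,1)$, an $(\varepsilon,0)$-DP classifier with margin $\frac1\varepsilon\ln\frac{|V|}\beta$.

**Theorem 5.5 (Lower bound).** Suppose $T$ contains $M$ pairwise disjoint subtrees, each of height at least $N$, and let $0\le\beta\le1/2$. If an $(\varepsilon,\delta)$-DP algorithm has the $(E,\beta)$ guarantee at some threshold $\tau>E$, then
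$$\varepsilon E\ge\ln\frac1{\delta+\beta/M}+\frac{\Lambda\,\sigma(N)}2-O\Big((1+\sigma(N))\ln\frac{2+\sigma(N)}\varepsilon\Big).$$

These bounds meet. Let $E^*$ be the infimum of the achievable margins for given $T,\tau,\varepsilon,\delta,\beta$.

**Theorem 5.6 (The optimal margin).** Let $T$ be any tree without single-child nodes, and let $\tau\ge0$.

1. If $\beta=0$ and $\zeta\le1$, then
$$E^*=\big(1\pm O(\zeta^{1/3})\big)\min\{\tau,E_0\}.$$
2. If $\beta=0$ and $h\le1/\delta$, then $E^*=\min\{\tau,E_0\}\pm O(\varepsilon^{-1}\ln(2/\varepsilon))$.
3. If $\delta=0$ and $0<\beta\le1/2$, then $E^*=\min\{\tau,\varepsilon^{-1}\ln(|X|/\beta)\}\pm O(\varepsilon^{-1}\ln(2/\varepsilon))$.
4. Fix $\varepsilon$. For complete trees of any arity and $0<\beta\le1/2$, as $\zeta\to0$ and $|X|/\beta\to\infty$,
$$E^*=(1+o(1))\min\{\tau,\ \varepsilon^{-1}\ln(|X|/\beta),\ E_0\}.$$

### 5.3 Discussion and Comparison to Prior Work

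**Table 1.** Additive margins. The lower bounds assume $\tau>E$, and $o(1)$ refers to $\zeta\to0$.

| Method | Margin |
|---|---|
| **Approximate DP, $\beta=0$** | |
| Lumberjack [12] | $O\big(\varepsilon^{-1}\sqrt{\Lambda\log h\,(\Lambda+\log\log h)}\big)$ |
| BetweenCut [1] | $O\big(\varepsilon^{-1}\Lambda(\Lambda+\log\log h)\big)$ |
| OddsCut | $\varepsilon^{-1}\big(\Lambda+\frac12\ln h+O(1)\big)$ |
| SliceCover | $(1+o(1))\,\varepsilon^{-1}\Lambda(1+\sigma/2)$ |
| Lower bound | $(1-o(1))\,\varepsilon^{-1}\Lambda(1+\sigma/2)$ |
| **Pure DP, $0<\beta\le1/2$** | |
| TreeEM [13] | $2\varepsilon^{-1}\ln(\lvert V\rvert/\beta)$ |
| OddsCut | $\varepsilon^{-1}\ln(\lvert V\rvert/\beta)$ |
| Lower bound | $\varepsilon^{-1}\big(\ln(\lvert V\rvert/\beta)-O(\ln(2/\varepsilon))\big)$ |

**Height dependence.** Theorem 5.3 places no restriction on $h$. At fixed $\varepsilon$ and $\delta$ it gives margin $O((\log^*h)^2\log\log^*h)$, compared with $O(\log\log h)$ in [1]. We claim optimality only when $\zeta$ is small. For fixed $\varepsilon$, this includes every $h$ up to a tower of $\Lambda^{0.99}$ twos.

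**Concrete parameters.** At $\varepsilon=1$, $\delta=10^{-6}$ and $h=100$, the explicit margin in the main theorem of [1] is $1+7(1+\ln(7\cdot10^6))\approx118.3$. Theorem 5.4 gives $18.5$ with the same privacy and accuracy guarantees.

**Running time.** OddsCut matches the $O(nh)$ cost of the sparse implementation in [1]. SliceCover is slower: direct enumeration over nonempty nodes takes $(nh)^{O(m+L)}$ operations per round.

## 6 Conclusion

We have determined the optimal margin of private heavy-node classification, including its leading constant, for every tree and threshold in the regime $\zeta\to0$. Each level of the iterated logarithm in base $1/\delta$ costs half as much as classifying a single count. SliceCover has large lower-order terms, so OddsCut is the better choice at practical heights. Natural next steps are a near-linear-time algorithm attaining $E_0$ and a smaller second term in Theorem 5.3.

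### AI use statement

This paper, including its proofs, was written by an AI system.

## Appendix A. Proofs of Algorithmic Properties

**Proof of Lemma 4.1.** Let $E=(G-1)/2$. If $\tau\le E$, return $V$, which has margin $\tau$. Otherwise put $a=\lceil\tau-E\rceil-1\ge0$ and $f_u=(c_u(D)-a)_+$.

The map $x\mapsto(x-a)_+$ is superadditive on $[0,\infty)$, so $f_u\ge\sum_{v\text{ child of }u}f_v$. Placing the difference at $u$ gives a database $\widetilde D$ whose counts are $f_u$.

Adding $z$ to $D$ increases $f_u$ by one exactly at those $u\in\mathrm{Anc}(z)$ with $c_u(D)\ge a$. This set is empty or equals $\mathrm{Anc}(z')$ for some node $z'$. Hence $\widetilde D$ is unchanged or gains one record, and running the cover algorithm on $\widetilde D$ is $(\varepsilon,\delta)$-DP.

If $f_u\ge1$, then $c_u(D)\ge a+1\ge\tau-E$. If $c_u(D)\ge\tau+E$, then $c_u(D)-a>2E$, so $f_u\ge G$. A $G$-cover of $\widetilde D$ therefore has margin $E$. ∎

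**Proof of Lemma 4.2.** The difference $r_v(D')-r_v(D)$ lies in $\{0,1\}$, and it is $0$ if $z\notin\mathrm{Desc}(v)$. Part 1 follows from the definitions.

For part 2 there are three cases.

- If $z\notin\mathrm{Desc}(v)$, take $j=j'$. The size is unchanged, and the residue loses the image of $z$.
- If $z\in\mathrm{Desc}(v)$ and $j'\ge1$, take $j=j'-1$. The size is unchanged, and the residue loses one copy of $\mathrm{depth}(v)$.
- If $z\in\mathrm{Desc}(v)$ and $j'=0$, take $j=0$. The residue is unchanged, and the size drops by one. ∎

**Proof of Lemma 4.3.** Each part uses downward induction on $i$.

*Part 1.* At $i=L+1$, use that $g$ is nondecreasing, $g\le 1$ and $g(k-k_*)\le1/N_L$. The inductive step follows from $g(x)\le\mathbf 1\{x\ge1\}$ and Lemma 4.2(1). If $c_u(D)=0$, every slice below $u$ has size $0$, so $\omega_0(D,u)=0$.

*Part 2.* At $i=L+1$, the weight changes only if $z\in\mathrm{Desc}(u)$. In that case $\bar\omega_{L+1}(D',u)=1$, and (4) applies.

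For $i\le L$, take a maximizer $(v,j',u')$ in (5) for $D'$, with size $x$ and residue $I'$. We may assume $x\ge1$, so that $\bar\omega_{i+1}(I',u')\le\bar\omega_i(D',u)$. Apply Lemma 4.2(2). If the resulting slice of $D$ has size $x$ and residue $I$, then induction gives
$$\omega_i(D',u)\le g(x)\big(\rho\,\omega_{i+1}(I,u')+\xi\,\bar\omega_{i+1}(I',u')\big).$$
If it has size $x-1$ and residue $I'$, then (4) gives
$$\omega_i(D',u)\le\big(\rho\,g(x-1)+\xi\big)\,\omega_{i+1}(I',u').$$
Both right-hand sides are at most $\rho\,\omega_i(D,u)+\xi\,\bar\omega_i(D',u)$.

*Part 3.* The tree $T_{L+1}$ has fewer than $4N_L$ nodes, and at most $BN_{L+1}$ of them are nonempty. The sum at level $L+1$ is thus at most $4+B^2\le6B^2$.

For $i\le L$, only slices of positive size contribute. Suppose such a slice $(v,j)$ has $r_v(D)=0$. Then $j=0$, and one child $v'$ contains all of $D|_v$. The slice $(v',0)$ has the same size and residue, and it lies below every ancestor of $v$. Repeating this replacement, we may restrict the maximum to slices with $r_v(D)\ge1$.

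A node with $r_v(D)\ge1$ holds a record itself or has two nonempty children, so there are at most $2B$ such nodes. Each allows at most $B$ values of $j$ with positive size.

For a fixed slice with residue $I$, the ancestors of $v$ have distinct depths, and each $u'$ has at most three landmarks. The slice therefore contributes at most $3\sum_{u'}\bar\omega_{i+1}(I,u')$ to the sum over $u$. Since $|I|\le B$, each level multiplies the bound by $6B^2$.

*Part 4.* At $i=L+1$, take $u=\mathrm{lca}(D)$.

For $i\le L$, let $x=\mathrm{lca}(D)$, and let $v$ be a deepest node with $c_v(D)\ge k$. The nodes $v$ and $x$ are comparable and $c_x(D)\ge k$, so $v\in\mathrm{Desc}(x)$. Every child of $v$ has count below $k$, so $(v,c_v(D)-k)$ is a slice of size $k$. Its residue $I$ has $|D|-k$ records, all in $[\mathrm{depth}(x),\mathrm{depth}(v)]$.

Induction gives $u'\in\mathrm{Desc}(\mathrm{lca}(I))$ with $c_{u'}(I)\ge1$ and $\omega_{i+1}(I,u')=1$. Some landmark $\ell$ of $u'$ lies in $[\min I,\max I]$:

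- If $u'=\mathrm{lca}(I)$ is a leaf, take that leaf.
- If $u'=\mathrm{lca}(I)$ is internal, both children meet $I$. Take the right endpoint of the left child.
- Otherwise $I$ has a point inside $u'$ and a point outside it. Take the endpoint of $u'$ facing the latter.

The ancestor $u$ of $v$ at depth $\ell$ lies in $\mathrm{Desc}(x)$, is nonempty, and has $\omega_i(D,u)=1$. ∎

## Appendix B. Privacy and Utility Proofs

### B.1 Proof of Lemma 5.1

**Step 1: The parameters fit.** By (6), $G\ge\lambda G\ge2\Lambda>4$. Hence $B>7$ and $1/\lambda\le G$. Writing $\ell=\ln(mG/\eta)>1$, we get
$$\ln(1/\theta)\le6m(s-1)\ell+\ell\le6ms\ell-3.$$
Consequently
$$\lambda\big((L+2)k+k_*\big)\le A+3s+\frac{s\ln(1/\theta)}\eta\le A+\frac{6ms^2\ell}\eta\le\lambda G.$$
Thus $n_0:=G-k$ satisfies $n_0\ge(L+1)k+k_*$ and $n_0\ge G/2$. Also $N_{L+1}\le2\Lambda+2\le2k\le B$, so Lemma 4.3(3) applies.

**Step 2: The total weight is at least one.** Let $|D|\le B$. Consider the nodes $v$ with $c_v(D)\ge n_0$ whose children all have count below $n_0$. Their subtrees are disjoint, so there are at most $B/n_0\le2m$ of them.

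For each such $v$, Lemma 4.3(4) gives $y\in\mathrm{Desc}(v)$ with $\omega_0(D|_v,y)=1$. The set $Y$ of these nodes, possibly empty, has $\Omega_D(Y)=1$. Every node outside $\mathrm{Anc}(Y)$ has count below $G-k$, so $U_D(Y)=1$. Hence $Z_D:=\sum_YW_D(Y)\ge1$.

**Step 3: Every output is a cover.** Suppose $W_D(Y)>0$. Every $y\in Y$ is nonempty by Lemma 4.3(1). Every $u\notin\mathrm{Anc}(Y)$ has $g(G-c_u(D))>0$, and hence $c_u(D)<G$.

**Step 4: Comparing weights.** Let $D'=D\uplus\{z\}$ with $|D'|\le B$, and put $\bar\Omega(Y):=\prod_{y\in Y}\bar\omega_0(D',y)$. By Lemma 4.3(3),
$$\sum_Y\bar\Omega(Y)\le\big(1+(6B^2)^{L+2}\big)^{2m}\le K.$$

The record $z$ lies in at most one member of any family of disjoint subtrees. For both pairs $(\rho,\xi)$, Lemma 4.3(1–2) therefore gives
$$\Omega_D\le\Omega_{D'}\le\bar\Omega,\qquad\Omega_{D'}\le\rho\,\Omega_D+\xi\bar\Omega.$$
By (4), we also have $U_{D'}\le U_D\le\rho\,U_{D'}+\xi$. Since $\Omega$ and $U$ move in opposite directions,
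$$W_{D'}\le\Omega_{D'}U_D\le\rho\,W_D+\xi\bar\Omega,\qquad W_D\le\Omega_{D'}U_D\le\rho\,W_{D'}+\xi\bar\Omega.\tag{8}$$

**Step 5: Normalizing.** Sum the second inequality in (8) over all $Y$, using $(\rho,\xi)=(e^{\eta\lambda},\theta)$. Since $\theta K=\eta\lambda$ and $Z_{D'}\ge1$,
$$Z_D\le(e^{\eta\lambda}+\eta\lambda)Z_{D'}\le e^{2\eta\lambda}Z_{D'}.$$
Now sum the first inequality over an event $S$, using $(\rho,\xi)=(e^\lambda,\theta\delta)$:
$$\frac{W_{D'}(S)}{Z_{D'}}\le\frac{e^\lambda W_D(S)+\theta\delta K}{Z_{D'}}\le e^{(1+2\eta)\lambda}\,\frac{W_D(S)}{Z_D}+\eta\lambda\delta.$$
Exchanging the two inequalities in (8) gives the reverse direction. ∎

### B.2 Proof of Theorem 5.2

Using $\sum_{j\ge1}2^{1-j}=2$ and $\sum_{j\ge1}j\,2^{1-j}=4$, we obtain
$$\sum_{j\ge1}\lambda_j=\frac{2\big(A+12s^2\ln(4mG)\big)}{mG}\le\frac{2\big(A+6m^2s^2\ln(m^2G)\big)}{mG}\le\frac{2\lambda_0}m.\tag{9}$$
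The last step is (7). In particular, every $\lambda_j$ is at most $1$. Condition (6) holds for $j\ge1$ by the definition of $\lambda_j$, and for $j=0$ by (7).

**Correctness.** Line 3 produces a $G_{J+1}$-cover. Suppose $H$ is a $G_{j+1}$-cover before round $j$. Then each uncovered subtree has fewer than $G_{j+1}=m_jG_j$ records, so by Lemma 5.1 the round produces a $G_j$-cover. The final set is therefore a $G$-cover.

**Privacy.** Fix $D'=D\uplus\{z\}$. In line 3, at most $h$ marking probabilities change, each by at most $1/G_{J+1}$. This line is thus $(0,\delta/2)$-DP.

Condition on the history before round $j$. At most one uncovered subtree contains $z$, and all other calls have identical inputs. If the history has positive probability under either database, that subtree has fewer than $G_{j+1}$ records in one of them, and so at most $G_{j+1}$ in both. Lemma 5.1 therefore applies to every history that can occur.

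By composition and (9), the overall parameters are at most
$$\Big(1+\frac2m\Big)\lambda_0+\frac{6\lambda_0}m=\varepsilon\qquad\text{and}\qquad\frac\delta2+\frac{3\lambda_0\delta}m\le\delta,$$
where we used $3\lambda_0/m=3\varepsilon/(m+8)\le3/10$. ∎

### B.3 Proof of Theorem 5.3

For $i<L$ we have $N_i>1/\delta>10$, so $N_{i+1}\le3\ln N_i$. By (1) and (2),
$$\Lambda\sigma(N_{i+1})\le\Lambda\sigma(N_i)-\Lambda+\ln(3\Lambda).$$
Summing over $i$ gives $L\Lambda+\ln N_L\le\Lambda\sigma+L\ln(3\Lambda)$. Since $\ln(3\Lambda)\le6\Lambda/7$ for $\Lambda\ge\ln10$, we conclude that
$$L\le7\sigma,\qquad A\le2\varepsilon E_0+L\ln(3\Lambda).\tag{10}$$

Let $R=ms\Lambda/\varepsilon>13$, and choose
$$G=\Big\lceil\frac{(1+8/m)A+240\,m^2s^2\ln R}{\varepsilon}\Big\rceil.$$
Since $A\le s\Lambda$, we have $G\le246R^3$ and $m^2G\le R^8$. As $1+8/m\le5$, condition (7) holds. Theorem 5.2 and Lemma 4.1 give margin at most $(G-1)/2$, and (10) turns this into the stated bound. ∎

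### B.4 Proof of Theorem 5.4

**The output law.** Let $P_w$ be the law of the Heavy set returned by Algorithm 3. By induction, $u$ is Light with probability $(1-w_u/Z_u)\prod_{v\text{ child of }u}Z_v^{-1}=1/Z_u$.

For an ancestor-closed set $H$, let $\mathrm{Out}(H)$ be the roots of the maximal subtrees disjoint from $H$. Let $\mathrm{In}(H)$ be the nodes of $H$ with no child in $H$. Independence of the coins gives
$$P_w(H)=\prod_{v\in\mathrm{Out}(H)}\frac1{Z_v}\ \prod_{u\in\mathrm{In}(H)}\frac{w_u}{Z_u}.\tag{11}$$
A path $\mathrm{Anc}(z)$ meets each of these two sets at most once.

**Scaling a path.** Multiply all weights on $\mathrm{Anc}(z)$ by $e^\varepsilon$. By induction, each $Z_u$ on the path grows by a factor in $[1,e^\varepsilon]$, and the others do not change. The first product in (11) changes by a factor in $[e^{-\varepsilon},1]$, and the second by a factor in $[1,e^\varepsilon]$. So $P_w(H)$ changes by a factor in $[e^{-\varepsilon},e^\varepsilon]$.

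**Part 2.** Take $w_u=e^{\varepsilon(c_u(D)-\tau)}$. The scaling property gives $(\varepsilon,0)$-DP.

A node of count at least $\tau+E$ is Light with probability at most $1/w_u\le e^{-\varepsilon E}$. A node of count below $\tau-E$ is Heavy only if the coin succeeds at some node of count below $\tau-E$. Each such coin succeeds with probability at most $e^{-\varepsilon E}$, because $Z_u\ge1$. The total failure probability is at most $|V|e^{-\varepsilon E}$.

**Part 1.** We construct a $G$-cover for $G=3+\lceil\varepsilon^{-1}\ln(8h/\delta^2)\rceil$ and apply Lemma 4.1. Let $\phi(0)=0$ and $\phi(c)=\frac\delta{4h}e^{\varepsilon(c-2)}$ for $c\ge1$. Sample $H\sim P_w$ with $w_u=\phi(c_u(D))$, and return $H\cup F$, where $F=\{u:c_u(D)\ge G\}$.

This set is always a $G$-cover. Empty nodes have $Z_u=1$ and can be skipped, which leaves at most $nh$ nodes to process.

For privacy, let $w'$ and $F'$ correspond to $D'=D\uplus\{z\}$. Let $w''$ be $w$ scaled by $e^\varepsilon$ on $\mathrm{Anc}(z)$. Then $w'$ is obtained from $w''$ by adding $\kappa=\phi(1)$ at some nodes of this path.

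Since $Z''_u\ge1$, induction up the path gives $Z'_u\le(1+h\kappa)Z''_u$. By (11), $P_{w'}\ge(1+h\kappa)^{-2}P_{w''}$ pointwise. These two laws are therefore within total variation distance $2h\kappa=e^{-\varepsilon}\delta/2$.

Next, $H\cup F'\ne H\cup F$ only if the deepest node of $F'\setminus F$ is Light. Under $P_{w'}$, this has probability at most $1/\phi(G)\le e^{-\varepsilon}\delta/2$.

The output on $D'$ is thus within distance $e^{-\varepsilon}\delta$ of the law of $H\cup F$ with $H\sim P_{w''}$. By the scaling property, that law is within a factor $e^{\pm\varepsilon}$ of the output law on $D$. This gives $(\varepsilon,\delta)$-DP in both directions. ∎

## Appendix C. Proofs of Optimality

### C.1 A Lower Bound for Interior Points

For $n\ge1$, an *$(N,n,p)$-solver* is an $(\varepsilon,\delta)$-DP algorithm on multisets over $[N]$ of size at most $n$ with the following property. On every input $I$ of size exactly $n$, it returns an integer in $[\min I,\max I]$ with probability at least $p$.

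We use the recursion of Bun et al. [4], inserting almost $\Lambda/\varepsilon$ copies of the random string at each step.

**Lemma C.1.** Every $(N,n,1/4)$-solver satisfies
$$\varepsilon n\ge\Lambda\sigma(N)-O\Big((1+\sigma(N))\ln\frac{2+\sigma(N)}\varepsilon\Big).$$

*Proof.* **Packing.** On the empty input, some $x\in[N]$ is returned with probability at most $1/N$. Comparing with $n$ copies of $x$ and using (3), every $(N,n,p)$-solver satisfies
$$p\le e^{\varepsilon n}(1/N+\delta/\varepsilon).\tag{12}$$

**One recursive step.** Suppose $N>1/\delta$ and $0\le t<n$. Put $N'=\lfloor\ln N/\Lambda\rfloor\ge1$. We turn an $(N,n,p)$-solver into an $(N',\,n-t,\,p-3\delta e^{\varepsilon t}/\varepsilon)$-solver.

Let $b=\lfloor1/\delta\rfloor$. Identify the strings in $[b]^{N'}$, in lexicographic order, with an initial segment of $[N]$. Given $I$ over $[N']$, proceed as follows.

1. Draw a uniform string $r\in[b]^{N'}$.
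2. Replace each $x\in I$ by $r_1\cdots r_x0\cdots0$, and add $t$ copies of $r$.
3. Run the given solver. If its output is a string, return the length of the longest common prefix of that string and $r$.

This algorithm is private for each fixed $r$. If the given solver succeeds, the returned length is at least $\min I$.

The length exceeds $\max I$ only if the output agrees with $r$ at position $\max I+1$. Without the $t$ added copies, the input is independent of that digit, so agreement has probability at most $1/b\le2\delta$. Applying (3) for each $r$ and averaging, with the copies it has probability at most $3\delta e^{\varepsilon t}/\varepsilon$.

**Iteration.** For the original $N$, set
$$\gamma=\frac1{8(1+\sigma(N))},\qquad t=\Big\lfloor\frac1\varepsilon\ln\frac{\gamma\varepsilon}{3\delta}\Big\rfloor.$$
If $t<0$, then $\Lambda<\ln(3/(\gamma\varepsilon))$ and the lemma is trivial. Otherwise, repeat the step while the domain size exceeds $1/\delta$.

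By (1) and (2), each step lowers the $\sigma$-value of the domain size by at least $1$ and at most $1+\ln2/\Lambda$. There are therefore $q\le\sigma(N)$ steps. Each loses at most $\gamma$ in success probability, so that probability stays above $1/8$. Before each step the input size exceeds $t$, since otherwise (12) would bound the success probability by $2\gamma/3$.

The final domain size $N''\le1/\delta$ satisfies $\ln N''\ge\Lambda\sigma(N)-q(\Lambda+\ln2)$. Applying (12) to the final solver gives
$$\varepsilon(n-qt)\ge\ln N''-\ln(16/\varepsilon).$$
Substituting $\varepsilon t\ge\Lambda-\ln(3/(\gamma\varepsilon))-1$ completes the proof. ∎

### C.2 Proof of Theorem 5.5

Put $a=\lceil\tau-E\rceil-1\ge0$ and $G=\lceil\tau+E\rceil-a$, so that $1\le G<2E+2$. A correct labeling makes counts at most $a$ Light and counts at least $a+G$ Heavy.

**Step 1: Embedding a line.** In each of the $M$ subtrees, fix a downward path $v_0,\dots,v_{N-1}$. For each $x\in[N]$, fix a leaf whose deepest ancestor on this path is $v_x$. Such a leaf exists because every internal node has at least two children.

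Placing a multiset $I$ over $[N]$ on these leaves gives $v_y$ the count $|\{x\in I:x\ge y\}|$. The labels on the path are described by the largest Heavy index $y\in\{-1,\dots,N-1\}$. Call $y$ *wrong for $I$* if the corresponding labeling of the path is not correct.

**Step 2: Isolating one subtree.** We claim there is an $(\varepsilon,\delta)$-DP algorithm $\mathcal B$ on multisets of size at most $a+G$ that returns an index or abstains, and that on every input satisfies
$$\Pr[\text{wrong index}]\le\beta/M,\qquad\Pr[\text{wrong index or abstention}]\le\beta.\tag{13}$$

Fix a distribution $\nu$ on these inputs. Place the real input in a uniformly chosen subtree, fill the others with independent samples from $\nu$, and run the classifier. Abstain if some other path is labeled incorrectly, and otherwise return the index on the chosen path.

This algorithm is private and satisfies the second bound on every input. When the real input is also drawn from $\nu$, the chosen subtree is independent of the assembled database. The $M$ events "only path $i$ is labeled incorrectly" are disjoint and have total probability at most $\beta$. So the first bound holds on average over $\nu$.

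The input and output sets are finite, so the private algorithms satisfying the second bound form a compact convex set. The minimax theorem now gives (13).

**Step 3: Shrinking the window on both sides.** Let
$$t=\max\Big\{0,\Big\lfloor\frac1\varepsilon\ln\frac{\varepsilon}{8(\delta+\beta/M)}\Big\rfloor\Big\}.$$
If $t\ge1$, then (3) and (13) imply the following. A set of indices that are all wrong for one input has probability at most $1/8$ on any input within distance $t$ of it.

We have $n:=G-2t\ge1$. Otherwise $t\ge1$, and the input consisting of $a+\lfloor G/2\rfloor$ copies of $N-1$ is within distance $t$ of both $a$ copies and $a+G$ copies. On this input the events $y\ge0$, $y=-1$ and abstention would have total probability at most $1/8+1/8+1/2<1$.

Given $I$ of size at most $n$, add $a+t$ copies of $N-1$ and run $\mathcal B$. Suppose $|I|=n$. Every index above $\max I$ is wrong after deleting $t$ of these copies. Every index below $\min I$ is wrong after adding $t$ more.

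For $t\ge1$, the success probability is therefore at least $1-\beta-1/4\ge1/4$. For $t=0$, it is at least $1-\beta$ by (13). In both cases we have an $(N,n,1/4)$-solver.

Finally, $2E+2>2t+n$ and
$$\varepsilon t\ge\ln\frac1{\delta+\beta/M}-\ln\frac8\varepsilon-1.$$
Lemma C.1 gives the theorem. ∎

### C.3 Proof of Theorem 5.6

Margin $\tau$ is achieved by returning $V$, and Theorem 5.5 applies to every smaller margin.

*Part 1.* When $\zeta\le1$, we have $1+\sigma=O(\Lambda)$. Apply Theorem 5.3 with $m=\lceil2\zeta^{-1/3}\rceil=O(\Lambda^{1/3})$. The resulting margin is at most $(1+O(1/m+m^2\zeta))E_0=(1+O(\zeta^{1/3}))E_0$. Theorem 5.5 with $M=1$ and $N=h$ gives the lower bound $(1-O(\zeta))E_0$.

*Part 2.* Here $\sigma\le1$ and $\varepsilon E_0=\Lambda+\frac12\ln h$. Combine Theorem 5.4(1) with Theorem 5.5 for $M=1$ and $N=h$.

*Part 3.* The upper bound is Theorem 5.4(2), since $|V|<2|X|$. For the lower bound, apply Theorem 5.5 with $N=1$ and $M=|X|$, and let $\delta\to0$.

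*Part 4.* The upper bound follows from parts 1 and 3. For the lower bound, note that $\zeta\to0$ forces $\Lambda\to\infty$.

If $h\le\Lambda^2$, then $\varepsilon E_0=(1+o(1))\Lambda$. Taking $N=1$ and $M=|X|$ gives $\varepsilon E\ge\min\{\Lambda,\ln(|X|/\beta)\}-O(1)$, as required.

If $h>\Lambda^2$, use the subtrees rooted at depth $\lceil\log_2(1/\delta)\rceil$. There are at least $1/\delta$ of them, and for large $\Lambda$ each has height at least $h/2$. Theorem 5.5 and (2) then give $E\ge(1-o(1))E_0$. ∎
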